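# Prediction-sharing with Finite Data: Large Samples Can Overturn the Optimal Contract

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gafni, Gradwohl and Tennenholtz compare four contracts between two competing predictors: sharing nothing, sharing during training, sharing during inference, and sharing during both. They identify individually rational and Pareto-optimal contracts under infinite data, and conjecture that enough data gives similar results. We show that the optimal contract can differ at every large sample size, and we determine which differences are possible. We work with pure equilibria and compare contracts by ex-ante utility.

First, we consider their correlation model. Whenever the cost of a mistake is positive and below the reward for a correct prediction, there is an open set of instances in which full-sharing is uniquely optimal with infinite data, but no-sharing is uniquely optimal with every large sample. Second, we consider instances with finitely many worlds, dominance-solvable infinite-data games, and no one-sided ties between contracts. Exactly six of the twelve conceivable changes of optimal contract occur there: those that end in a contract without training-stage sharing. Third, we give an instance with a continuum of worlds in which the change occurs under every selection of pure equilibria.

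## 1 Introduction

Two lenders have scored the same past borrowers and now compete for a new one. They could exchange their historical predictions, their predictions on the new borrower, both, or neither. Gafni, Gradwohl and Tennenholtz [7], henceforth GGT, introduced this choice and asked which contract is *individually rational and Pareto-optimal* (IRPO).

Their main results assume infinite data. Each firm then knows exactly how its own predictions relate to the truth, though not necessarily how they relate to its rival's. GGT also study the case of a single sample, where the conclusions change, and conjecture that the idealized conclusions return with enough data [7, Section 4.1]. We read this as follows: a contract that is uniquely IRPO with infinite data should be uniquely IRPO with $n$ samples, for all large $n$.

The conjecture is plausible, since each firm's beliefs converge. But a firm that holds a sample also knows *which records it got wrong*. By itself this may be useless. Its relation to the rival's mistakes, however, depends on the unknown correlation between the classifiers. Firms that condition on their past mistakes can therefore make their joint behavior respond to that correlation, although neither learns anything about it. Additional data does not remove this possibility, whereas the infinite-data model does.

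### 1.1 Our Contribution

1. *The correlation model (Section 3).* Let $R$ be the reward for a good loan and $C$ the cost of a bad one. For all $R>C>0$, we construct an open set of two-world instances where the uniquely IRPO contract changes from full-sharing to no-sharing (Theorem 2). All four infinite-data games have unique, strict equilibria. The condition on $C$ is sharp: if $C\ge R>0$ and both accuracies exceed $1/2$, a firm's best no-sharing equilibrium utility does not depend on the sample size (Theorem 1).

2. *A classification (Section 4).* We consider *regular* instances, which have finitely many worlds, dominance-solvable infinite-data games and no one-sided ties. Large samples can replace any contract by no-sharing or infer-sharing. They can never replace one by train-sharing or full-sharing (Theorem 3). If the firms' individual performance statistics together identify the world, the conjecture holds for regular instances (Corollary 1).

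3. *Equilibrium selection (Section 4.1).* In the preceding examples, samples add equilibria while the old ones survive. With a continuum of worlds, we give an example where full-sharing is uniquely IRPO with infinite data. Yet for all large $n$, one firm prefers every pure no-sharing equilibrium to every pure equilibrium of the other contracts (Theorem 4).

### 1.2 Related Work

The only earlier finite-sample result for this model that we know of is the one-sample example of [7, Theorem 5]. Other studies of data sharing between competitors [2, 15, 16] describe the value of data through the model quality it produces. In our correlation-model example, quality is fixed and known.

Cripps, Ely, Mailath and Samuelson [3] prove that individual learning implies common learning when signals are finite. Frick, Iijima and Ishii [6] determine its rate. Our Lemma 2 adapts the typical-frequency argument of [3] to worlds that a firm cannot identify, and combines it with the equilibrium construction of Monderer and Samet [11]. Liang [9] finds a discontinuity at infinite data with a different cause: the players apply different learning rules to public data.

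That individually uninformative signals can alter a Bayesian game is due to Ely and Pęski [5], Dekel, Fudenberg and Morris [4], and Liu [10]. That private histories can act as a correlation device goes back to Lehrer [8]. The closest result to ours is an example of Morris and Ui [12]. They perturb a game in which both players are indifferent, using a purpose-built information structure, and obtain a unique equilibrium far from all the original ones. We cannot choose the information structure. It consists of i.i.d. records from the distribution that also determines payoffs, and one instance must work for all large $n$. The contagion step in Theorem 4 is in the tradition of [1, 14].

## 2 Model

**Informational environment.** A *world* $w$ is a distribution $P_w$ over triples $(X,x,t)$. Here $X\in\{A,B\}$ is Firm 1's prediction, $x\in\{a,b\}$ is Firm 2's, and $t\in\{0,1\}$ is the label. Both labels have positive probability. We call $A,a$ *positive* and $B,b$ *negative*. Firm 1's *marginal* is the law of $(X,t)$, and Firm 2's is the law of $(x,t)$.

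Nature draws $w$ from a common prior. It then draws $n$ training records and one inference example independently from $P_w$. The contract determines what each firm sees.

| Contract | Training records | Inference example |
|---|---|---|
| no-sharing ($ns$) | labels, own predictions | own prediction |
| train-sharing ($ts$) | labels, both predictions | own prediction |
| infer-sharing ($is$) | labels, own predictions | both predictions |
| full-sharing ($fs$) | labels, both predictions | both predictions |

What a firm sees of the records is its *view*. With *infinite data* ($n=\infty$), the view is replaced by the firm's marginal under $ns$ and $is$, and by $P_w$ under $ts$ and $fs$. This follows the descriptions of $n=1$ and $n=\infty$ in [7, Section 4.1].

**Utility model.** Each firm chooses $p\in\{0,1\}$ and earns $r(p,t)$, which is halved if its rival chooses the same action. All our constructions use *significant-action* utilities. Action 1, which we call lending, earns $R$ if $t=1$ and $-C$ if $t=0$. Action 0 earns nothing. Define the value of a cell $(X,x)$ by
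$$v_w(Xx)=R\,P_w(X,x,1)-C\,P_w(X,x,0).$$
A firm collects the value of each cell in which it lends alone, and half the value of each cell in which both lend.

**Equilibrium, individual rationality, and Pareto optimality.** As in GGT's results, equilibria are pure Bayesian equilibria. They exist for every finite $n$, since the expectation of
$$r(p_1,t)+r(p_2,t)-\tfrac12r(p_1,t)\mathbf 1[p_1=p_2]\tag{1}$$
is an exact potential [13].

We write $ct\succeq ct'$ if some equilibrium under $ct$ is weakly better for both firms than every equilibrium under $ct'$. We write $ct\succ ct'$ if, in addition, $ct'\not\succeq ct$. A contract is *individually rational* (IR) if it is $ns$ or satisfies $ct\succeq ns$. It is *IRPO* if it is IR and no $ct'$ satisfies $ct'\succ ct$.

We compare ex-ante utilities, as GGT do in their finite-sample calculation. Their general definition makes the comparison at every training signal, and Theorem 2 holds under that definition as well.

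Since $\succeq$ is transitive, we have the following.

**Observation 1.** If none of $ts,is,fs$ is IR, then $ns$ is uniquely IRPO. If exactly one of them, $ct$, is IR, and $ct\succ ns$, then $ct$ is uniquely IRPO.

Under full-sharing, both firms lend in cells of positive posterior value, and neither lends in cells of negative posterior value. Each therefore earns
$$u^{fs}_n=\tfrac12\sum_{X,x}E\Big[\big(E[v_w(Xx)\mid\text{records}]\big)^+\Big]\le u^{fs}_\infty .\tag{2}$$
By martingale convergence, $u_n^{fs}\to u_\infty^{fs}$.

**Solvable games.** Consider an infinite-data game with finitely many worlds, and ignore information sets of probability zero. The game is *solvable*, with solution $s$, if the information sets of the two firms can be ordered as follows. At each set $h$, the action $s(h)$ is strictly best against every rival strategy that follows $s$ at the earlier sets. The solution is then the unique equilibrium, and it is strict.

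The game is *robustly solvable* if this remains true when the rival's other actions may also depend on the world. The distinction parallels that between independent and correlated rationalizability [4, 5]. The two notions coincide if the two firms' information determines the world. In particular, they coincide under $ts$ and $fs$.

An instance is *regular* if it has finitely many worlds, all four infinite-data games are solvable, and no two contracts give equal infinite-data utility to exactly one of the firms.

**Passing to large samples.** A *component* is a set of worlds of positive prior probability such that each firm's marginals inside the set are at positive distance from its marginals outside. Infinite-data games split across components. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Suppose that a contract's infinite-data game is robustly solvable on a finite component. Conditional on that component, the firms play the solution with probability $1-o(1)$, uniformly over all equilibria with $n$ samples.*

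For $ns$ and $is$, the *augmented game* is the infinite-data game in which each firm also sees its view of one common record. Given a firm's marginal, this view is independent of the world. Hence a strict infinite-data equilibrium is also a strict equilibrium of the augmented game.

**Lemma 2.** *Suppose there are finitely many worlds, and let $s$ be a strict equilibrium of the augmented game under $ns$ or $is$. Some equilibrium with $n$ samples agrees with $s$, applied to the first record, with probability $1-o(1)$.*

**Corollary 1.** *Consider a regular instance in which no two worlds have the same pair of marginals. A contract that is uniquely IRPO with infinite data is uniquely IRPO for all large $n$.*

*Proof.* All four games are robustly solvable, so all equilibrium utilities converge. Let $ct$ be uniquely IRPO. No other contract has the same utility pair, so by regularity every comparison involving $ct$ is strict. Any other contract is either strictly worse than $ns$ for some firm, or strictly worse than some contract for both firms. These strict inequalities persist for large $n$. ∎

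This covers the regular instances of GGT's Two Hypotheses model, where Firm 1's marginal identifies the world.

## 3 Finite Data with Unknown Correlation

In GGT's correlation model the labels are equally likely. The firms have known accuracies $\alpha\ge\beta\ge\frac12$ on either label, and only the correlation is unknown. Put $\Delta=\alpha-\beta$. We index worlds by $\nu\in[0,1-\alpha]$, a decreasing affine function of the correlation. Conditional on either label, the probabilities are:

| | Firm 2 right | Firm 2 wrong |
|---|---|---|
| Firm 1 right | $\beta-\nu$ | $\Delta+\nu$ |
| Firm 1 wrong | $\nu$ | $1-\alpha-\nu$ |

Under $ns$ and $is$, each firm's view is independent of the world. In this section and Appendix B we multiply utilities by two, which gives
$$\begin{aligned}
v(Aa)&=R(\beta-\nu)-C(1-\alpha-\nu),& v(Ab)&=R\Delta+(R-C)\nu,\\
v(Ba)&=(R-C)\nu-C\Delta,& v(Bb)&=R(1-\alpha-\nu)-C(\beta-\nu).
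\end{aligned}\tag{3}$$
Write $D=v(Bb)$. The following sums do not depend on the world:
$$m_1=v(Ba)+D=R(1-\alpha)-C\alpha,\qquad m_2=v(Ab)+D=R(1-\beta)-C\beta .$$

### 3.1 Warm-Up: Costly Mistakes

GGT show that full-sharing dominates infer-sharing in this model [7, Lemma 2]. Their proof disregards the training signals. The upper bound survives when the firms use them.

**Lemma 3.** *In the correlation model, for every prior and every $n$, no infer-sharing equilibrium gives a firm more than $u^{fs}_\infty$.*

*Proof.* Fix a cell with value $v$, and put $P=E[v^+]$ and $Q=E[v^-]$. Let $f$ and $g$ indicate that the firm and its rival lend in this cell, and let $p=E[f]$. Since $f$ is independent of $v$, the firm earns
$$\tfrac12\big((P-Q)p+Y\big),\qquad\text{where } Y=E[vf(1-g)]\le Pp .$$
This is at most $P/2$ if $P\le Q$ or $p\le\frac12$.

Otherwise, we use the rival's equilibrium condition $E[v(1-g)(1-f/2)]\le0$. It gives
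$$Y\le-2E[v(1-f)(1-g)]\le2Q(1-p)\le Q,$$
so the firm again earns at most $P/2$. Summing over the cells proves the claim. ∎

**Theorem 1.** *In the correlation model, let $C\ge R>0$ and $\beta>\frac12$, with any prior. Firm $i$'s highest no-sharing equilibrium utility $\bar u_i$ is the same for all $n\in\{1,2,\dots,\infty\}$. Consequently:*

- *If $u^{fs}_\infty>\max_i\bar u_i$, full-sharing is IR with infinite data and for all large $n$.*
- *If $u^{fs}_\infty<\max_i\bar u_i$, neither full-sharing nor infer-sharing is IR for any $n$.*

*Proof.* By (3), $v(Ba)\le0$ and $D\le0$ in every world, and $m_1,m_2<0$. Lending on $B$ earns at most $m_1/2$, so Firm 1 never does so. Lending on $b$ then earns $m_2$ or $(m_2+D)/2$, so Firm 2 never does so either.

Let $K=v(Aa)$, $V_1=K+v(Ab)$ and $V_2=K+v(Ba)$. The numbers $V_1\ge V_2$ do not depend on the world, and $K\ge V_2$. Lending on a positive prediction earns firm $i$
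$$V_i-\tfrac12E\big[K\,\mathbf 1[\text{rival lends on its positive prediction}]\mid\text{view}\big].$$
There are three cases.

- If $V_2<0$, this is at most $V_2/2$ for Firm 2. Hence $\bar u=(V_1^+,0)$.
- If $V_2\ge0$ and $V_1>E[K]/2$, then $K\ge0$ and Firm 1 always lends on $A$. Hence $\bar u=(V_1-E[K]/2,\,V_2-E[K]/2)$ if $V_2>E[K]/2$, and $\bar u=(V_1,0)$ otherwise.
- If $0\le V_2\le V_1\le E[K]/2$, either firm lending alone is an equilibrium. Since $K\ge0$, firm $i$ never earns more than $V_i$. Hence $\bar u=(V_1,V_2)$.

No case depends on $n$. The consequences follow from (2) and Lemma 3. ∎

### 3.2 Cheaper Mistakes

Once $C$ falls below $R$, even a strict advantage of full-sharing can disappear.

**Theorem 2.** *For every $R>C>0$, there is a nonempty open set of accuracies and two-point priors over correlations such that:*

1. *With infinite data, all four games are solvable, and both firms strictly rank the contracts in the order $fs,ts,is,ns$, best first. In particular, full-sharing is uniquely IRPO.*
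2. *For all sufficiently large $n$, no-sharing is uniquely IRPO.*

The proof is in Appendix B. The construction has a likely world where the classifiers almost always agree, and an unlikely world where they never err together. With infinite data and no sharing, Firm 2 is just willing to lend on its negative prediction. This deprives Firm 1 of all its exclusive customers.

With samples, fix the first $k$ records. Firm 1 lends on a negative prediction only if it got all $k$ wrong, and Firm 2 does so only if it got all $k$ right. Suppose Firm 2 made a mistake on one of them. It now faces competition for customers in cell $Bb$ only in the first world, where they are profitable. In the second world it bears their losses alone. This is enough to keep it out, and Firm 1 recovers most of its exclusive customers.

For a small accuracy gap $\Delta$, Firm 1's gains over infinite-data no-sharing are as follows, to first order and in units of $\Delta/2$.

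| $is$ | $ts$ | $fs$ | $ns$ with samples |
|---|---|---|---|
| $R+C$ | $R+2C$ | $R+3C$ | at least $2(R+C)(1-\beta^k)$ |

When $R>C$, a large enough $k$ makes the last entry the largest.

## 4 Which Contracts Can Replace Which

We now return to the general model.

**Theorem 3.** *Let $ct\ne ct'$ be contracts. The following are equivalent:*

1. *There is a regular instance in which $ct$ is uniquely IRPO with infinite data and $ct'$ is uniquely IRPO for all large $n$.*
2. *The contract $ct'$ is no-sharing or infer-sharing.*

*All six possible changes occur with significant-action utilities and $R=C=1$.*

*Proof that 1 implies 2.* Suppose $ct'\in\{ts,fs\}$ is IRPO for infinitely many $n$. By Lemma 1, all its equilibrium utilities converge to their infinite-data values. By Lemmas 1 and 2, every contract has some sequence of equilibria whose utilities converge in this way.

Taking limits shows that $ct'$ is IR with infinite data. If another contract strictly dominated it there, regularity would make that contract strictly better for both firms. It would then strictly dominate $ct'$ for all large $n$, a contradiction. So $ct'$ is IRPO with infinite data, contradicting the uniqueness of $ct$. ∎

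The converse is proved in Appendix C. One two-world block gains a profitable no-sharing equilibrium from a single record, and another gains a profitable infer-sharing equilibrium. We mix these with blocks whose utilities converge. Those blocks let us set Firm 1's gain from each contract separately while keeping Firm 2 willing to sign.

### 4.1 Beyond Finitely Many Worlds

Theorems 2 and 3 use GGT's requirement that a contract improve on every no-sharing equilibrium. One might try to save the conjecture by selecting equilibria close to the infinite-data ones. In the general model, such pure equilibria need not exist.

**Theorem 4.** *There is an instance with a continuum of worlds and significant-action utilities with $R=C=1$ such that:*

1. *With infinite data, full-sharing is uniquely IRPO, and both firms strictly prefer every full-sharing equilibrium to every no-sharing equilibrium.*
2. *For all large $n$, Firm 1 strictly prefers every pure no-sharing equilibrium to every pure equilibrium of each other contract.*

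The proof is in Appendix D. The firms estimate a common false-negative rate. With infinite data, lending on a negative prediction is unprofitable except at a small set of high rates. With samples, a rival who lends at a slightly higher *estimated* rate absorbs some of a firm's losses. This makes lending worthwhile at the next lower estimate, and lending spreads through the whole range.

## 5 Discussion

In regular instances, the infinite-data model correctly predicts large-sample utilities under the two contracts that share training data. It can miss equilibria under the two that do not. Since no-sharing is the benchmark for individual rationality, this omission can overturn any contract.

Our examples leave two questions open.

- The open set in Theorem 2 is thin, and one of its two worlds has negative correlation. Can the same reversal occur in the correlation model with only nonnegative correlations?
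- Theorem 4 uses pure equilibria and worlds in which one firm's view determines the other's. We do not claim it for mixed equilibria. Is there an instance where it holds for them too?

## A Proofs of the Limit Lemmas

**Proof of Lemma 1.** In the $n$-sample game, say that a firm *is at* $h$ if the true world and the inference example would place it at information set $h$ with infinite data. We use induction along the order that defines the solution $s$.

Let $h$ be the next set, and let $\mu$ be the distribution that its owner knows there. Consider the finitely many world-dependent rival strategies that follow $s$ at the earlier sets. Let $\gamma>0$ be the least advantage of $s(h)$ against them.

Fix an equilibrium, and let $\mathcal E$ be the event that the firm is at $h$ but does not play $s(h)$. By comparing the empirical law of its view with $\mu$, the firm can test whether it is at $h$, with error probability $o(1)$. Consider the deviation that plays $s(h)$ whenever the test accepts. Up to $o(1)$, its gain is the expected advantage of $s(h)$ on $\mathcal E$. By induction, we may also replace the rival's action by that of $s$ whenever the rival is at an earlier set, at a further cost of $o(1)$.

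Given $\mu$, the firm's view is independent of the world and the inference example. So, conditional on the view and on being at $h$, these have the same distribution as in the infinite-data game. The modified rival acts as a mixture of the world-dependent strategies above. The deviation therefore gains at least $\gamma\Pr[\mathcal E]-o(1)$. Hence $\Pr[\mathcal E]=o(1)$, and no error bound depends on the equilibrium. ∎

**Proof of Lemma 2.** Fix a small $\delta>0$. For a marginal $\mu$, call a firm's view of the last $n-1$ records *$\mu$-typical* if:

- it has positive probability under $\mu$;
- its label frequency is within $\delta$ of that under $\mu$;
- on each label, its frequency of positive predictions is within $\delta$ of that under $\mu$.

For small $\delta$ and any other possible marginal $\mu'$, a $\mu$-typical view has likelihood ratio $\mu':\mu$ at most $e^{-\Omega(n)}$. This holds because $\mathrm{KL}(\mu\|\mu')>0$. In particular, a view is typical for at most one marginal.

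Fix a world, and condition on a view of Firm 1 that is typical for its true marginal. We claim that Firm 2's view is typical for its true marginal with probability $1-o(1)$, uniformly. The labels are common, and Firm 2's predictions are conditionally independent across records. If Firm 1's frequency on label $t$ deviates by $d$, then Firm 2's expected deviation is $\lambda_td$, where
$$\lambda_t=P_w(a\mid A,t)-P_w(a\mid B,t).$$
If Firm 1's prediction is deterministic on label $t$, then $d=0$ and we put $\lambda_t=0$. When $|\lambda_t|<1$, Hoeffding's inequality gives the claim. When $|\lambda_t|=1$, Firm 2's deviation is exactly $\pm d$. The same argument applies with the firms exchanged.

Now freeze part of each strategy. At a $\mu$-typical view, the firm plays what $s$ prescribes for $\mu$, its view of the first record, and its inference signals, provided these form an information set of positive probability. Choose all remaining actions to maximize the expected potential (1). These remaining actions are then best responses.

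At a frozen information set, the firm assigns probability $1-o(1)$ to its marginal being $\mu$. Given $\mu$, its beliefs about the world, the first record and the inference example are those of the augmented game. By the claim, its rival follows $s$ with probability $1-o(1)$. Since $s$ is strict, the frozen action is a best response for large $n$. Finally, both views are typical for the true marginals with probability $1-o(1)$. ∎

## B Proof of Theorem 2

**Parameters.** Fix $k\ge1$ such that
$$\Big(\frac R{R+C}\Big)^k<\frac{R-C}{2(R+C)}.\tag{4}$$
Let $\Delta>0$ be small. Implied constants below depend only on $R,C,k$. Set
$$\alpha=\frac{R+\Delta^2}{R+C},\qquad\beta=\alpha-\Delta>\tfrac12 .$$
Then $m_1=-\Delta^2$ and $m_2=(R+C)\Delta-\Delta^2$.

World $H$ has $\nu=\Delta^2$ and world $L$ has $\nu=1-\alpha$. By (3),
$$D_H=C\Delta+O(\Delta^2),\qquad D_L=-C(\alpha+\beta-1),$$
and $D_L$ is bounded away from zero. Choose the prior $(\pi_H,\pi_L)$ so that
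$$m_2+E[D]=\sigma:=\Delta^{2k+2}.$$
This is possible because $m_2+D_L<\sigma<m_2+D_H$. It gives $\pi_L=O(\Delta)$ and
$$\pi_HD_H=C\Delta+O(\Delta^2),\qquad\pi_L|D_L|=(R+2C)\Delta+O(\Delta^2).\tag{5}$$

In both worlds, $v(Aa)\ge R(\alpha+\beta-1)$, $v(Ab)>0$ and $v(Ba)\ge-C\Delta$. So under $ns$ and $ts$, lending on a positive prediction is strictly dominant in each world.

Call a firm *bold* if it also lends on its negative prediction. Firm $i$'s gain from being bold is half of
$$G_i=m_i+E\big[D\,\mathbf 1[\text{rival is not bold}]\mid\text{firm $i$'s training information}\big].\tag{6}$$

**Infinite data.** Let $U=(v(Aa)+v(Ab))/2$, which is the same in both worlds.

*No-sharing.* We have $G_2\in\{m_2,\sigma\}$, so Firm 2 is bold. Then $G_1=m_1<0$. The utilities are $U$ and $U+m_1$.

*Train-sharing.* In $H$, Firm 2 is bold because $m_2,D_H>0$, and then Firm 1 is not. In $L$, Firm 1 is not bold because $m_1,D_L<0$. Neither is Firm 2, because $m_2+D_L<0$. Relative to no-sharing, the firms gain $\pi_L(m_2-D_L)/2$ and $-\pi_L(m_2+D_L)/2$. Each earns $U+(R+2C)\Delta/2+O(\Delta^2)$.

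*Infer-sharing.* Both firms lend in cells $Aa$ and $Ab$. Up to $O(\Delta^2)$, the prior-weighted values of $Ba$ in $H$ and $L$ are $-C\Delta$ and $(R+2C)\Delta$. Those of $Bb$ are their negatives. Since $(R+2C)/2>C$, lending in $Ba$ and abstaining in $Bb$ are strictly best against every world-dependent rival strategy. The game is robustly solvable, and each firm earns $U+(R+C)\Delta/2+O(\Delta^2)$.

*Full-sharing.* Beyond $Aa$ and $Ab$, the firms lend in $Bb$ in world $H$ and in $Ba$ in world $L$. Each earns $U+(R+3C)\Delta/2+O(\Delta^2)$.

This proves part 1 at the chosen parameters.

**An equilibrium for every $n\ge k$.** Let Firm 1 be bold exactly when it was wrong on all of the first $k$ records. Let Firm 2 be bold exactly when it was right on all of them. The labels and a firm's later records are independent of the world and of these right/wrong patterns. It therefore suffices to check (6) at each pattern of length $k$. Every pattern leaves the prior over worlds unchanged.

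*Firm 2 was wrong at least once.* In $L$ the firms never err together, so Firm 1 is not bold. In $H$, Firm 1 is wrong on each record with conditional probability at least $\Delta^2$. Hence
$$G_2\le\sigma-\pi_HD_H\Delta^{2k}<0 .$$

*Firm 2 was always right.* By (5),
$$G_2=\sigma-\pi_HD_H\Big(\frac{\Delta^2}\beta\Big)^k+\pi_L|D_L|\Big(\frac{1-\alpha}\beta\Big)^k>0 .$$

*Firm 1 was always wrong.* In $L$, Firm 2 is certainly bold. Hence
$$G_1=m_1+\pi_HD_H\bigg(1-\Big(\frac{\Delta^2}{1-\alpha}\Big)^k\bigg)=C\Delta+O(\Delta^2)>0 .$$

*Firm 1 was right at least once.* In $L$, Firm 2 is bold with probability at most $(\alpha+\beta-1)/\alpha=(R-C)/R+O(\Delta)$. Using $E[D]=\sigma-m_2$,
$$G_1\le\Big(-(R+C)+\frac{(R+2C)(R-C)}R\Big)\Delta+O(\Delta^2)=-\frac{2C^2}R\Delta+O(\Delta^2)<0 .$$

So the profile is a strict equilibrium.

**Comparing utilities.** Firm 2 is bold with probability $\beta^k$ in each world. Firm 1 could choose never to be bold, and $E[v(Ab)]=2m_2-\sigma$. Its equilibrium utility is therefore at least
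$$U+\tfrac12(1-\beta^k)E[v(Ab)]=U+(1-\beta^k)(R+C)\Delta+O(\Delta^2).$$
By (4), this exceeds $u^{fs}_\infty$ for small $\Delta$, by a margin independent of $n$.

By Lemma 1, all equilibrium utilities under $ts,is,fs$ converge to their infinite-data values, which are at most $u^{fs}_\infty$. None of these contracts is IR for large $n$, and Observation 1 gives part 2.

**Openness.** Once $k$ and $\Delta$ are fixed, the argument rests on finitely many strict inequalities between continuous functions of $(\alpha,\beta,\nu_H,\nu_L,\pi_L)$. They hold at all nearby feasible parameters, and these include a nonempty open set with $\nu_L<1-\alpha$. ∎

*Remark.* The theorem also holds if contracts are compared at every training signal. With infinite data, a firm's own marginal is constant, so nothing changes. With $n$ samples, conditional utilities under $is$ and $fs$ do not depend on the equilibrium in these instances. Under $ts$, one equilibrium is best for Firm 1 at all histories at once. Averaging now shows that, for each of the three contracts, Firm 1 strictly prefers our equilibrium to all of that contract's equilibria at some training signal.

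## C Constructions for Theorem 3

Let $R=C=1$. A *block* consists of one or two worlds. Each is specified by a $2\times2$ matrix $V$, listed in the order $(Aa,Ab,Ba,Bb)$.

| Block | First world | Second world |
|---|---|---|
| $\mathsf T^+$ | $(8,-1,-1,-1)$ | $(16,-1,-9,-1)$ |
| $\mathsf T^-$ | $(4,-1,-1,-1)$ | $(12,-1,-9,-1)$ |
| $\mathsf S$ | $(2,-6,-6,-6)$ | |
| $\mathsf M$ | $(2,2,-2,-2)$ | |
| $\mathsf F$ | $(2,2,-2,-2)$ | $(-2,-2,2,2)$ |
| $\mathsf N$ | $(-64,49,65,-136)$ | $(8,-23,-7,-64)$ |
| $\mathsf I$ | $(-8,-6,-6,-20)$ | $(6,-20,-20,-6)$ |

Let $\mathsf M'$ and $\mathsf F'$ be $\mathsf M$ and $\mathsf F$ with the firms exchanged. Number the nine blocks $j=1,\dots,9$.

**Realizing the blocks.** Take $\eta>0$ small, and then $\varepsilon>0$ much smaller. For a world of block $j$, define a distribution $q$ of $(X,x)$ as follows. With probability $1-\eta$, the predictions are fair bits, equal in a first world and opposite in a second world. With probability $\eta$, they are independent and each is positive with probability $j/10$. Set
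$$P_w(X,x,t)=\tfrac12\big(q(X,x)+(2t-1)\varepsilon V(Xx)\big).$$
Then $v_w=\varepsilon V$.

The probability of a positive prediction identifies $j$, so each block is a component. Within a block, Firm 1's marginal reveals exactly the row sums of $V$, and Firm 2's reveals exactly the column sums. Thus only Firm 1 learns the world in $\mathsf T^\pm$ and $\mathsf F$, and neither firm learns it in $\mathsf N$ and $\mathsf I$.

Giving a block *weight* $\lambda\ge0$ means giving each of its worlds a prior probability proportional to $\lambda$. Up to a common positive factor, a firm's utility is then the weighted sum of its block utilities. A block utility is computed from $V$ and summed over the block's worlds. A *gain* is measured from the infinite-data no-sharing utility.

We call the seven blocks other than $\mathsf N$ and $\mathsf I$ the *balancing blocks*.

**Lemma 4.** *All four games are robustly solvable on each balancing block. For every $d\in\mathbb R^3$ and $e\in\mathbb R$, these blocks can be weighted so that Firm 1's infinite-data gains from $(ts,is,fs)$ equal $d$, while Firm 2's gains all exceed $e$.*

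*Proof.* No entry is zero, so $fs$ is solvable.

In $\mathsf T^\pm$, each cell has the same sign in both worlds, which settles $is$. Under $ns$ and $ts$, it is dominant in each world for Firm 1 to lend exactly on $A$, and for Firm 2 to abstain on $b$. Lending on $a$ then earns Firm 2 the amounts $3$ and $-1$ in the two worlds of $\mathsf T^+$, and $1$ and $-3$ in those of $\mathsf T^-$. So train-sharing makes Firm 2 leave the second world of $\mathsf T^+$ and enter the first world of $\mathsf T^-$. The two firms' gains from $ts$ are $(8,1)$ and $(-2,1)$, respectively.

In $\mathsf S$, nobody lends under $ns$ or $ts$, and both firms lend in $Aa$ under $is$ and $fs$.

In $\mathsf M$ and $\mathsf F$, it is dominant for Firm 1 to lend exactly in the positive row. Firm 2 joins it if it can tell whether the cell is positive. Otherwise lending earns Firm 2 the amount $1-2<0$. The gains are therefore:

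| | $ts$ | $is$ | $fs$ |
|---|---|---|---|
| $\mathsf S$ | $(0,0)$ | $(1,1)$ | $(1,1)$ |
| $\mathsf M$ | $(0,0)$ | $(-2,2)$ | $(-2,2)$ |
| $\mathsf F$ | $(0,0)$ | $(0,0)$ | $(-4,4)$ |

Use $\mathsf T^\pm$ to set Firm 1's gain from $ts$. Add a multiple of $\mathsf T^++4\mathsf T^-$, which raises Firm 2's gain from $ts$ and leaves Firm 1's unchanged. Next use $\mathsf M,\mathsf M'$ to set Firm 1's gain from $is$, and $\mathsf F,\mathsf F'$ to set its gain from $fs$. Finally add a large multiple of $2\mathsf S+\mathsf M$. This raises Firm 2's gains from $is$ and $fs$ and changes no other gain. ∎

**Lemma 5.** *All four games are solvable on $\mathsf N$ and on $\mathsf I$. They are robustly solvable, except for $ns$ on $\mathsf N$ and $is$ on $\mathsf I$. In these two cases, the augmented game has a strict equilibrium in which both block utilities exceed those of the solution by more than $1/2$.*

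*Proof.* Again no entry is zero, so $fs$ is solvable.

*Block $\mathsf N$.* Under $is$, abstaining in $Aa$ and $Bb$ and lending in $Ab$ and $Ba$ are strictly best against every world-dependent strategy. Indeed, $8<64/2$, $49/2>23$ and $65/2>7$.

Under $ns$ and $ts$, lending on a negative prediction loses in each world, since $65<136/2$. Row $A$ sums to $-15$ and column $a$ sums to $1$.

Consider $ts$. In the first world, lending on $a$ is dominant, and Firm 1 then earns $-15+32>0$ by lending on $A$. In the second world, abstaining is dominant for Firm 1, and Firm 2 then lends on $a$.

Under $ns$, lending on $A$ earns at most $-30+28<0$. Firm 2 then lends on $a$, and the utilities are $(0,2)$.

In the augmented $ns$ game, let each firm lend on a positive prediction exactly when its prediction on the record was positive. As $\eta,\varepsilon\to0$, the record predictions agree in the first world and differ in the second. In this limit, lending earns Firms 1 and 2 the amounts $2$ and $34$ after a positive record prediction, and $-34$ and $-2$ after a negative one. So for small $\eta,\varepsilon$ this is a strict equilibrium, with utilities close to $(1,17)$.

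*Block $\mathsf I$.* Under $ns$ and $ts$, lending loses in each world, since $6<20/2$. Under $is$, only cell $Aa$ is ever positive, and its values sum to $-2$. So nobody lends.

In the augmented $is$ game, let each firm lend in $Aa$ exactly when its record prediction was positive. In the limit, lending earns $-4+6>0$ after a positive record prediction and $-8+3<0$ after a negative one. This is a strict equilibrium for small $\eta,\varepsilon$, with utilities close to $(1,1)$. ∎

**Proof that 2 implies 1.** Give $\mathsf N$ weight 1. Give $\mathsf I$ weight 0 if $ct'=ns$, and weight 300 if $ct'=is$. By Lemma 4, we can add balancing blocks so that, with infinite data:

- Firm 2 has a positive gain from each of $ts,is,fs$.
- Firm 1's gain from $ct$ lies in $(0,\frac12)$, if $ct\neq ns$.
- Firm 1's gains from the remaining sharing contracts are distinct and lie in $(-1,0)$.

Any ties for Firm 2 can be removed by adding a small weight of $\mathsf F$ and then of $2\mathsf S+\mathsf M$. The instance is then regular. By Observation 1, $ct$ is uniquely IRPO with infinite data.

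Apply Lemma 2 to the $ns$ profile that uses the equilibrium of Lemma 5 on $\mathsf N$ and the solution elsewhere. For large $n$, this gives a no-sharing equilibrium in which Firm 1 gains more than $1/2$. By Lemma 1, neither $ts$ nor $fs$ is then IR.

If $ct'=ns$, the $is$ game is robustly solvable, so $is$ is not IR either. Thus $ns$ is uniquely IRPO.

If $ct'=is$, apply Lemma 2 in the same way to $\mathsf I$. This gives an infer-sharing equilibrium in which both firms gain at least $149-o(1)$. Under $ns$, all blocks other than $\mathsf N$ are robustly solvable, and the positive entries of $\mathsf N$ sum to 122. So no firm gains more than $122+o(1)$ in any no-sharing equilibrium. Hence $is\succ ns$ for large $n$, and $is$ is uniquely IRPO. ∎

## D Proof of Theorem 4

**The main component.** Fix $0<\gamma\le10^{-4}$, and draw $\xi$ uniformly from $J=[0.299,\,0.3+\gamma]$. The label is 1 with probability $50/83$. Each firm predicts negatively with probability $\xi$ on label 1, and with probability $1/2$ on label 0. An independent fair coin selects one of two dependence structures.

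- $H$: the predictions are equal on label 1 and opposite on label 0.
- $L$: the predictions are independent on label 1 and equal on label 0.

A firm's marginal reveals $\xi$ but not the coin. In units of $50/83$, the cell values are
$$v_H=(1-\xi,\,-0.33,\,-0.33,\,\xi),\qquad v_L=\big((1-\xi)^2-0.33,\ \xi(1-\xi),\ \xi(1-\xi),\ \xi^2-0.33\big).$$
We will mix this component with balancing blocks. The analysis below holds for any fixed weights, and probabilities and utilities are conditional on the main component.

Under $ns$, lending on a positive prediction is strictly dominant in each world, since $(1-\xi)/2>0.33$. As before, call a firm *bold* if it also lends on a negative prediction. Suppose the rival is bold with probabilities $g_H$ and $g_L$ under the two structures. Averaging over the coin, the gain from being bold is
$$\varphi(\xi)-\frac\xi4g_H+c(\xi)g_L,\qquad\varphi(\xi)=\frac{(\xi-0.3)(\xi+3.3)}4,\quad c(\xi)=\frac{0.33-\xi^2}4 .\tag{7}$$
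On $J$ we have
$$|\varphi|\le0.001,\qquad E[\varphi]\le-0.0004,\qquad0.05\le c\le0.07<\xi/4 .$$

Let $u^\circ$ be a firm's utility when neither is bold. With infinite data $g_H=g_L$, so (7) is negative whenever $\xi<0.3$. Every infinite-data no-sharing equilibrium therefore gives each firm $u^\circ+O(\gamma)$, with an absolute implied constant.

**Incentives with samples.** For a view $z$, let $\ell$ be the number of label-1 records, and let $k$ be the number of negative predictions among them. Call $z$ *near* if:

- $\ell/n$ is within $\delta$ of $50/83$;
- the frequency of negative predictions on label 0 is within $\delta$ of $1/2$;
- $k/\ell$ is within $\delta$ of $J$.

Call a near view *inner* if $k/\ell\in J$. A firm's view is inner with probability $1-o(1)$.

For a small fixed $\delta$, near views give the main component posterior probability $1-o(1)$, uniformly. To see this, note that the balancing worlds have label probabilities close to $1/2$. The empirical law of a near view thus has relative entropy bounded away from zero with respect to each of them. It has relative entropy $O(\delta)$ with respect to a set of main-component worlds whose prior mass is bounded below.

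Consequently, for large $n$, firms lend on positive predictions at near views. Also, given an inner view, the rival's view is near with probability $1-o(1)$.

Fix a pure no-sharing equilibrium. Let $f(z),g(z)\in\{0,1\}$ indicate that Firms 1 and 2 are bold at $z$. Let $z^*$ be $z$ with its label-0 predictions reversed. Let $z'$ be $z$ with its label-1 predictions redrawn at rate $\xi$. The rival's view is $z^*$ under $H$, and is distributed as $z'$ under $L$. By (7), Firm 1's gain from being bold at an inner view is
$$E\Big[\varphi(\xi)-\frac\xi4g(z^*)+c(\xi)g(z')\ \Big|\ z\Big]+o(1).\tag{8}$$
The error is uniform over inner views and equilibria. The symmetric formula holds for Firm 2.

**Claim.** *For large $n$, every inner view satisfies $f(z)+g(z^*)\ge1$.*

*Proof.* Fix the labels and use downward induction on $k$. Note that $z^*$ is inner whenever $z$ is, and that both give the same posterior on $\xi$. Suppose $f(z)=g(z^*)=0$.

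If $k/\ell\ge0.3+\gamma/2$, the posterior concentrates near $k/\ell$, so $E[\varphi\mid z]\ge0.4\gamma$ for large $n$. Then (8) is positive, a contradiction.

Now let $k/\ell<0.3+\gamma/2$. The posterior of $\xi$ is the $\mathrm{Beta}(k+1,\ell-k+1)$ law conditioned on $J$. By normal approximation, the unconditioned law gives probability $1/2-o(1)$ to the interval $[k/\ell,\,k/\ell+\gamma/4]\subseteq J$. Conditioning on $J$ only increases this probability.

For $\xi$ in that interval, the count $k'$ of $z'$ is $\mathrm{Bin}(\ell,\xi)$. It satisfies $k<k'\le(0.3+\gamma)\ell$ with probability at least $1/2-o(1)$. These estimates are uniform in $k/\ell$. So with probability at least $1/5$, the view $(z')^*$ is inner and has a larger count than $z$. On this event, the induction hypothesis gives $f((z')^*)+g(z')\ge1$.

Add Firm 1's gain at $z$ to Firm 2's gain at $z^*$. The sum is
$$E\big[2\varphi(\xi)+c(\xi)\big(g(z')+f((z')^*)\big)\mid z\big]+o(1)\ \ge\ -0.002+\frac{0.05}5-o(1)>0 .$$
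One of the firms can therefore deviate profitably, a contradiction. ∎

**A lower bound on Firm 1's utility.** Let $p_i$ be the probability that firm $i$ is bold. It is the same under $H$ and $L$, so the Claim gives $p_1+p_2\ge1-o(1)$.

Expression (8) is nonnegative at inner views where $f=1$. Averaging over these views gives
$$0\le E[\varphi f]+0.07p_2+o(1)\le-0.0004+0.001(1-p_1)+0.07p_2+o(1).$$
Hence $p_2\ge1/200$ for large $n$.

Up to $o(1)$, Firm 1 earns at least what it would earn by never being bold, namely $u^\circ-\frac12E[v(Ab)g]$. Given $\xi$, the variable $g$ is independent of the coin. Firm 1 therefore earns at least
$$u^\circ+E\Big[\frac{0.33-\xi(1-\xi)}4\,g\Big]-o(1)\ \ge\ u^\circ+\frac{p_2}{40}-o(1)\ \ge\ u^\circ+\tau-o(1),$$
where $\tau=1/8000$ does not depend on $\gamma$.

**Completing the instance.** Choose $\gamma$ so small that all infinite-data no-sharing utilities on the main component are within $\tau/4$ of $u^\circ$. Scale the prior mass of this component so that its unit of utility equals that of Appendix C. Define a firm's *baseline* as $u^\circ$ plus its infinite-data no-sharing utility from the balancing blocks.

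By Lemma 4, we can weight those blocks so that, with infinite data:

- Full-sharing gives Firm 1 its baseline plus $\tau/2$, and gives Firm 2 more than its baseline plus $\tau$.
- Under each of $ts$ and $is$, Firm 1's gain from the balancing blocks is $-3$.

Utilities on the main component always lie in $[-0.66,1]$. So $ts$ and $is$ leave Firm 1 more than one unit below its baseline. This holds with infinite data and, by Lemma 1, in every equilibrium for large $n$.

With infinite data, no-sharing utilities are within $\tau/4$ of the baselines. Together with Observation 1, this proves part 1.

With $n$ samples, Lemma 1 and the bound above show that every pure no-sharing equilibrium gives Firm 1 at least its baseline plus $\tau-o(1)$. By (2), full-sharing gives it at most its baseline plus $\tau/2$. This proves part 2. ∎
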